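\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite,url}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\oo}{\mathcal{O}}
\newcommand{\sar}{{\tt SAR}}
\newcommand{\nsar}{{\tt NSAR}}
\newcommand{\naar}{{\tt NAAR}}
\newcommand{\hp}{H^{\langle M\rangle}(p)}
\newcommand{\perr}{P_{\rm err}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}

\begin{document}

\title{Nonlinear Audited Accepts and Rejects:\\ The Optimal Budget for Identification of Top Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
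We study how many pulls are needed to identify the top $M$ of $K$ arms with probability $1-\delta$ when the budget is fixed in advance. Shahrampour and Tarokh showed that about $8C_pH\log(2K^2/\delta)$ pulls suffice. Here $p\in(0,2]$ is a nonlinearity parameter, $H$ is the associated complexity of the instance, and $C_p$ is essentially $\sum_{j\le K}j^{-p}$. We give a new algorithm and matching lower bounds. Let $M_*=\min\{M,K-M\}$. As $K$, $M_*/\delta$ and $H/K^p$ grow, at arbitrary relative speeds, the minimax budget is asymptotic to $\frac12C_pH\log(M_*/\delta)$ for $p<1$, and to $\frac12H[\log K\cdot\log(M_*\delta^{-1}\log K)-\frac12\log^2M_*]$ for $p=1$. For $p>1$ it is of order $H\log(1/\delta)$, with no further dependence on $K$ or $M$. The saving is an unbounded factor at moderate confidence when $M_*=K^{o(1)}$. For $p\le1$ it is asymptotically at least a factor of $16$ at every confidence level.
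\end{abstract}

\section{Introduction}
In a stochastic multi-armed bandit, a player learns about $K$ unknown reward distributions, called arms, by sampling them one at a time. In the pure-exploration version of the model, the player is judged only by a final recommendation \cite{evendar,audibert}. This is the position of an experimenter who has a fixed number of trials in which to shortlist treatments or designs.

We study the case where the recommendation must be the set of the $M$ best arms and at most $T$ pulls are allowed. The standard method is Successive Accepts and Rejects (\sar) of Bubeck, Wang and Viswanathan \cite{bubeck}. Building on \cite{snt}, Shahrampour and Tarokh \cite{st} introduced Nonlinear Sequential Accepts and Rejects (\nsar), in which the sample size per arm is proportional to $j^{-p}$ when $j$ arms remain. They bounded its misidentification probability by
\begin{equation}\label{old}
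2K^2\exp\left(-\frac{T-K}{8C_p\hp}\right),
\end{equation}
with $C_p$ and $\hp$ as defined in Section \ref{prelim}. The constant in the exponent determines the required budget at very high confidence. The prefactor determines it at moderate confidence, so an optimal guarantee has to get both right.

We improve both, and we prove that the resulting budget is optimal. For $p<1$ the prefactor becomes $\oo(\min\{M,K-M\})$. For $p=1$ it has one additional logarithm, and for $p>1$ it becomes a constant. The coefficient $1/8$ becomes nearly $1/2$ in all cases, and nearly $2$ when $p\le1$ and $K$ is large. For $p\le 1$ we determine the minimax budget together with its leading constant, in one formula that covers constant and vanishing error probabilities. For $p>1$ we determine it up to a constant factor.

Our algorithm, Nonlinear Audited Accepts and Rejects (\naar), labels the arms tentatively from a cheap pilot sample and then audits the labels. The sample size that an arm needs depends on its distance from the boundary between the top $M$ arms and the rest. The main difficulty is that one or two mislabeled arms can move the apparent boundary a long way. We handle this by approaching the boundary from both sides, at essentially the cost of a single audit.

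\subsection{Related Work}
Most fixed-budget results concern $M=1$. Successive Rejects \cite{audibert} and Sequential Halving \cite{karnin} have minimax optimal exponents up to constants, as shown by Carpentier and Locatelli \cite{carpentier}. Wang et al.\ \cite{wang} refined the analysis of elimination by large deviations. Komiyama et al.\ \cite{kth,kjh} studied minimax exponents for general complexity measures. Recently, Khair and Komiyama \cite{khair} found the sharp leading constant of the exponent for $M=1$ and $K\to\infty$, when complexity is measured by the sum of inverse squared gaps. Their optimality statement takes $T\to\infty$ first, and their finite-budget bound has prefactor $2^{K-1}-1$. Balagopalan et al.\ \cite{fc2fb} convert fixed-confidence algorithms to a fixed budget at the price of logarithmic factors. We know of no earlier work that determines the optimal budget in terms of $\hp$ for general $M$.

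In the fixed-confidence setting, logarithms of the number of top arms are known to be necessary \cite{kalyan,simulator,clq}. The work closest to ours is that of Chen, Li and Qiao \cite{clq}, whose instance-wise bounds match up to constants and doubly logarithmic factors. Their algorithm also partitions the arms before eliminating any, and we use their observation that the union bound need only cover the misplaced arms. Raising the confidence level as the active set shrinks goes back to Median Elimination \cite{evendar}.

Sharp constants in front of $\log(M/\delta)$ are known when every arm has one of two \emph{known} distributions, as in sequential support recovery \cite{malloy} and noisy computation of threshold functions \cite{threshold,gu}. As in the latter problem, our lower bound compares priors whose numbers of high arms differ by one. It also uses a reduction to a test on a single arm, as in Chen and Li \cite{chenli}, and the idea of Farrell \cite{farrell} that errors made at different sample sizes add up. The resulting $\log\log K$ term for $p=1$ is a fixed-budget counterpart of gap entropy \cite{gapentropy,aronow}.

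\section{Preliminaries}\label{prelim}
{\bf Notation:} We write $[K]=\{1,\ldots,K\}$, $x_+=\max\{x,0\}$ and $M_*=\min\{M,K-M\}$. Logarithms are natural unless a base is shown. An empty average is $0$. The parameter $p\in(0,2]$ is fixed throughout, and constants may depend on it.

\subsection{Problem Statement}
Arm $i\in[K]$ has an unknown distribution on $[0,1]$ with mean $\mu_i$, and all rewards are independent. Let $1\le M<K$. For the analysis we number the arms so that
\[
\mu_1\ge\cdots\ge\mu_M>\mu_{M+1}\ge\cdots\ge\mu_K .
\]
The arms in $[M]$ are \emph{good} and the others are \emph{bad}. An algorithm with budget $T$ makes at most $T$ adaptive, possibly randomized, pulls and outputs $M$ arms. We denote by $\perr$ the probability that its output is not $[M]$.

The gap of a good arm is $\Delta_i=\mu_i-\mu_{M+1}$, and that of a bad arm is $\Delta_i=\mu_M-\mu_i$. With the gaps sorted as $\Delta_{(1)}\le\cdots\le\Delta_{(K)}$, define as in \cite{st}
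\[
\hp=\max_{j\ge2}\frac{j^p}{\Delta_{(j)}^2},\qquad C_p(N)=2^{-p}+\sum_{j=2}^Nj^{-p},
\]
and $C_p=C_p(K)$. Gaps are at most $1$, so $\hp\ge K^p$.

\begin{problem}
Find $T^*=T^*(K,M,h,\delta)$, the smallest budget with which some algorithm achieves $\perr\le\delta$ on every instance with $\hp\le h$.
\end{problem}

The algorithm in this definition may know $h$ and $\delta$, and our lower bounds allow this. \naar\ never uses $h$.

\subsection{Previous Performance Guarantees and Our Result}
The bound \eqref{old} shows that a budget of $K+8hC_p\log(2K^2/\delta)$ suffices. For $p=1$ this is the guarantee of \sar\ \cite{bubeck}. Table \ref{tab} compares it with our results. For $p\le1$, the ratio of the old budget to the new one is asymptotically at least $16$. For every $p$, the ratio tends to infinity when $\log(M_*/\delta)=o(\log K)$.

\begin{table*}[t]
\caption{Budget for error probability $\delta$ on instances with $\hp\le h$. Entries for $p\le1$ hold up to a factor $1+o(1)$. The conditions are those of Theorem \ref{opt}.}
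\label{tab}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
 & $p<1$ & $p=1$ & $p>1$\\ \hline
\nsar\ \cite{st} & $8hC_p\log\frac{2K^2}{\delta}$ & $8h\log K\cdot\log\frac{2K^2}{\delta}$ & $\oo(h\log\frac K\delta)$\\ \hline
\naar & $\frac h2C_p\log\frac{M_*}{\delta}$ & $\frac h2\big[\log K\cdot\log\frac{M_*\log K}{\delta}-\frac12\log^2M_*\big]$ & $\oo(h\log\frac1\delta)$\\ \hline
Lower bound & $\frac h2C_p\log\frac{M_*}{\delta}$ & $\frac h2\big[\log K\cdot\log\frac{M_*\log K}{\delta}-\frac12\log^2M_*\big]$ & $\Omega(h\log\frac1\delta)$\\ \hline
\end{tabular}
\end{table*}

\begin{figure*}[t]
\centering
\fbox{\begin{minipage}{0.95\textwidth}
{\bf\large Nonlinear Audited Accepts and Rejects}

\medskip
{\bf Input:} budget $T$, parameter $p$, accuracy $\varepsilon$.

{\bf Initialize:} all arms are active, $m=M$, and the levels $t_1,\ldots,t_{J+1}$ are given by \eqref{levels}.

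\medskip
{\bf Screening round $r=1,\ldots,J$.} Let $N=N_r$, $t=t_r$, $k=\fl{\eta N}$ and $n_j=\fl{tj^{-p}}$. The pilot, audit and reference samples are disjoint, and no sample is carried over between rounds.
\begin{itemize}
\item[(1)] \emph{Pilot.} Pull each active arm $\fl{\gamma tN^{-p}}$ times and sort the arms by their averages $z_i$. Let $U_0$ be the top $(m-3k)_+$ arms, $V_0$ the bottom $(N-m-3k)_+$ arms, and $W$ the others. Compute $\rho_s$ and $\theta_s$ for $0\le s\le B$. Set $U=U_0$, $V=V_0$, $\alpha=0$, $\beta=B$.
\item[(2)] \emph{Audit.} Extend the audit sample of each $a\in U$ to size $n_{k+\rho_\alpha(a)}$, and that of each $b\in V$ to size $n_{k+\rho_\beta(b)}$. Let $x_i$ be the audit averages. Move to $W$ the $k$ arms of $U\cup V$ with the largest $|x_i-z_i|$, or all of them if fewer remain.
\item[(3)] If $\alpha>\beta$, go to (5). Otherwise, give each arm of $W$ that lacks one a \emph{reference} sample of size $\fl{B^2tk^{-p}}$, with average $y_i$.
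\item[(4)] \emph{Test.} If $|U|+|\{i\in W:y_i\ge\theta_\alpha\}|\ge m$, increase $\alpha$ by one. Otherwise, decrease $\beta$ by one. Go to (2).
\item[(5)] Move arbitrary arms from $U\cup V$ to $W$ until $|W|=Rk$. Accept $U$, reject $V$, keep $W$ active, and replace $m$ by $m-|U|$.
\end{itemize}

\medskip
{\bf Final round.} Let $t=t_{J+1}$ and start new samples. While the number $j$ of active arms satisfies $0<m<j$, extend the sample of each active arm to size $\fl{4tj^{-p}}$ and sort the averages as $x_{(1)}\ge\cdots\ge x_{(j)}$. If $x_{(1)}+x_{(j)}\ge x_{(m)}+x_{(m+1)}$, accept the first arm and decrease $m$ by one. Otherwise, reject the last arm. When $m=j$, accept all active arms, and when $m=0$, reject them all.

\medskip
{\bf Output:} the accepted arms.
\end{minipage}}
\caption{The \naar\ algorithm.}
\label{algo}
\end{figure*}

\section{Nonlinear Audited Accepts and Rejects}\label{secalgo}
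The algorithm is shown in Figure \ref{algo}. Each screening round decides all but a small fraction of the active arms. When only a constant number remain, a final round applies the rule of \nsar.

{\bf Schedule.} We use an integer $B\ge10$, and we set $\gamma=1/B$ and $R=B+8$. We also use a number $0<\eta\le1/(2R)$ and an integer $N_0\ge2/\omega$, where $\omega=(\gamma\eta/2)^3$. The constants $B,\eta,N_0$ are chosen in this order in the appendix, and they depend only on $p$ and an accuracy parameter $\varepsilon$.

Let $N_1=K$, and let $N_{r+1}=R\fl{\eta N_r}$ as long as $N_r\ge N_0$. Thus $N_{r+1}\le N_r/2$. Let $N_{J+1}$ be the first term below $N_0$. With $k=\fl{\eta N}$, put
\[
c(N)=\gamma N^{1-p}+(1+\gamma)\!\sum_{j=k+1}^N\!j^{-p}+(1+RB^2)k^{1-p}.
\]
Given positive weights $g_1,\ldots,g_{J+1}$, round $r$ runs at level
\begin{equation}\label{levels}
t_r=\frac{g_rT}{G},\quad G=\sum_{r=1}^Jg_rc(N_r)+4g_{J+1}C_p(N_{J+1}).
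\end{equation}
The \emph{default weights} are $g_{J+1}=1$ and, for $r\le J$,
\[
g_r=\begin{cases}r,&p<1,\\ 1,&p=1,\\ \log N_r,&p>1.\end{cases}
\]

{\bf Rankings.} The pilot of a screening round proposes to accept a set $U_0$ and to reject a set $V_0$. Ideally we would rank these arms by their distance from $(\mu_M+\mu_{M+1})/2$ and sample the nearest ones most. Since that point is unknown, we prepare a ranking for each possible location.

List $U_0=\{a_1,\ldots,a_u\}$ by increasing pilot average $z$, and $V_0=\{b_1,\ldots,b_v\}$ by decreasing pilot average. The \emph{midpoint} of a pair $(i,j)\in[u]\times[v]$ is $(z_{a_i}+z_{b_j})/2$. Order the pairs by increasing midpoint, breaking ties by increasing $i-j$ and then arbitrarily. Let $P_q$ consist of the first $q$ pairs.

The set $P_q$ is closed under decreasing $i$ and under increasing $j$. Hence the two lists have a unique merge in which $a_i$ precedes $b_j$ exactly when $(i,j)\in P_q$. Let $\rho^q(e)$ be the position of arm $e$ in this merge. With $n_j$ as in Figure \ref{algo}, set
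\[
F(q)=\sum_{a\in U_0}n_{k+\rho^q(a)},\qquad \Sigma=\sum_{\rho=1}^{u+v}n_{k+\rho}.
\]
Increasing $q$ by one moves one arm of $U_0$ forward by one place and one arm of $V_0$ back by one place. So $F$ is nondecreasing, its increments are at most $n_k$, and $F\le\Sigma$.

We keep $B+1$ of these rankings. Let $q_0=0$ and $q_B=uv$. For $0<s<B$, let $q_s$ be the largest $q$ with $F(q)\le F(0)+\gamma s\Sigma$. For $s<B$, either $q_s=uv$ or $F(q_s)\ge F(0)+\gamma s\Sigma-n_k$. In both cases,
\begin{equation}\label{step}
F(q_{s+1})-F(q_s)\le\gamma\Sigma+n_k .
\end{equation}
Write $\rho_s=\rho^{q_s}$. Let $\theta_0=-\infty$ and $\theta_B=+\infty$. For $0<s<B$, let $\theta_s$ be the midpoint of pair number $q_s$, or $-\infty$ if $q_s=0$. The sequence $\theta_s$ is nondecreasing. Pairs in $P_{q_s}$ have midpoints at most $\theta_s$, and the other pairs have midpoints at least $\theta_s$.

The pointer $\alpha$ moves up through these rankings for $U$, and $\beta$ moves down through them for $V$. Both moves only increase sample sizes, so every audit sample is reused. The pointers stop as soon as they cross, and therefore all audits together cost little more than $\Sigma$. The test in step (4) ensures that neither pointer goes far past the true boundary while the labels are still wrong.

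Our first result improves \eqref{old}. Its proof is in the appendix.

\begin{theorem}\label{main}
For every $p\in(0,2]$ and $\varepsilon\in(0,1)$ there is a constant $A=A(p,\varepsilon)$ with the following property. For all $K$, $M$, $T$ and all instances, \naar\ with the default weights makes at most $T$ pulls and satisfies
\[
\perr\le A\,\Phi_p\exp\left(-\frac{(1-\varepsilon)T}{\Gamma_p\hp}\right),
\]
where $\Gamma_p=\min\{2C_p,\ \frac12C_p+A\}$ and
\[
\Phi_p=\begin{cases}M_*,&p<1,\\ M_*\log_2(K/M_*),&p=1,\\ 1,&p>1.\end{cases}
\]
\end{theorem}

For every $K$, the decay rate is at least $4(1-\varepsilon)$ times that of \eqref{old}. For $p\le1$ we have $C_p\to\infty$, and the ratio tends to $16(1-\varepsilon)$. Since $\Phi_p\le K$, for $\varepsilon\le3/4$ and $K\ge A$ the new bound is smaller than \eqref{old} for every $M$, every $T$ and every instance. Our constant $A$ is very large, so \eqref{old} can be the better bound when $K$ and $T$ are both small.

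The theorem also sharpens the two regimes discussed in \cite{st}. Let $\Delta=\mu_M-\mu_{M+1}$ and $\delta\le1/2$.

\begin{corollary}
The following budgets give $\perr\le\delta$.
\begin{itemize}
\item[{\bf 1}] {\bf Many competitive arms.} With $p<1$, a budget of $\oo(K\Delta^{-2}\log(M_*/\delta))$ suffices on every instance.
\item[{\bf 2}] {\bf Few competitive arms.} With $p>1$, suppose that $\Delta_{(j)}\ge(j/M')^{p/2}\Delta$ for all $j$, where $M'=\oo(1)$. Then a budget of $\oo(\Delta^{-2}\log(1/\delta))$ suffices.
\end{itemize}
\end{corollary}

Indeed, $C_p\hp$ is $\oo(K\Delta^{-2})$ in the first case and $\oo(\Delta^{-2})$ in the second. In both cases \eqref{old} gives the larger logarithm $\log(K/\delta)$.

\section{The Optimal Budget}
We now compare \naar\ with all algorithms. Define
\[
\Psi=\begin{cases}C_p\log\frac{M_*}{\delta},&p<1,\\[1mm]
\log K\cdot\log\frac{M_*\log K}{\delta}-\frac12\log^2M_*,&p=1.\end{cases}
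\]

\begin{theorem}\label{opt}
(i) Fix $p\in(0,1]$. Let $K\to\infty$, and let $M$, $h$ and $\delta\in(0,1/2]$ vary with $K$ in any way such that $M_*/\delta\to\infty$ and $h/K^p\to\infty$. Then
\[
T^*=\left(\tfrac12+o(1)\right)h\Psi .
\]
(ii) Fix $p\in(1,2]$. There is a constant $A_p$ such that, for all $K$, $M$, $h\ge16K^p$ and $\delta\le1/8$,
\[
\tfrac1{60}\,h\log(1/\delta)\le T^*\le A_p\,h\log(1/\delta).
\]
Both lower bounds hold already for Bernoulli arms.
\end{theorem}

We make three comments.
\begin{itemize}
\item Part (i) imposes no order of limits. It covers fixed $\delta$ with growing $M_*$, as well as $\delta$ tending to zero arbitrarily fast. The condition $h/K^p\to\infty$ only allows all gaps to be small, since $\hp\ge K^p$ always holds.
\item Both parts of the bound in Theorem \ref{main} are needed. Suppose that $p\le1$ and that some algorithm guarantees $\perr\le f\exp(-cT/(C_p\hp))$, with a constant $c>0$ and $f=f(K,M)$. Letting $\delta\to0$ fast enough in (i) gives $c\le2$. Suppose also that $\Phi_p\to\infty$, with $M_*=K^{o(1)}$ if $p=1$. Then $\delta=1/\log\Phi_p$ gives $f\ge\Phi_p^{c/2-o(1)}$.
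\item The default weights use neither $h$ nor $\delta$. They give the upper bounds for $p\ne1$, and also for $p=1$ when $\log M_*=o(\log(K/\delta))$. In the remaining case they lose asymptotically at most a factor of two, and we reach the exact constant with weights that depend on $\delta$.
\end{itemize}

\section{Conclusion}
We determined the minimax budget for identifying the top $M$ arms under the complexity measure $\hp$, to first order for $p\le1$ and up to a constant for $p>1$. The results are theoretical: we have not optimized the constants of \naar\ or tested it numerically. The leading constant for $p>1$ remains open. So does the question of whether, for $p=1$, one algorithm can attain the exact constant for all $M$ without knowing $\delta$.

\section{Appendix}
\begin{fact}[Hoeffding \cite{hoeffding}]\label{hoef}
If $S_n$ is a sum of $n$ independent variables, each with range of length $1$, then $\PP(S_n-\E S_n\ge a)\le e^{-2a^2/n}$ for $a>0$. If the variables are i.i.d.\ with mean $\mu$, then for $\xi>0$,
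\[
\PP\left(\exists n\ge n':|S_n/n-\mu|>\xi\right)\le2e^{-2n'\xi^2}.
\]
\end{fact}
The second statement is the maximal inequality for the supermartingales $\exp(\pm4\xi(S_n-n\mu)-2n\xi^2)$.

\begin{fact}[Bretagnolle--Huber, {\cite[Thm.~14.2]{book}}]\label{bh}
For probability measures $P,Q$ and any event $\cE$, we have $P(\cE)+Q(\cE^c)\ge\frac12e^{-{\rm KL}(P,Q)}$.
\end{fact}

\section*{Proof of Theorem \ref{main}}
Write $H=\hp$ and $d_j=(j^p/H)^{1/2}$. For $2\le j\le K$ we have $d_j\le\Delta_{(j)}\le1$. In particular,
\begin{equation}\label{key}
\text{among any $j\ge2$ arms, one has gap at least $d_j$.}
\end{equation}
A \emph{mistake} is the acceptance of a bad arm or the rejection of a good one. A screening round accepts fewer than $m$ arms and rejects fewer than $N-m$. So every round starts with $0<m<N$ and $\min\{m,N-m\}\le\min\{N,M_*\}$. We analyze one round conditionally on the past, and we write $L=t/H$ for a round at level $t$.

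\begin{lemma}\label{screen}
A screening round makes at most $t\,c(N)$ pulls. If exactly $m$ of its $N$ arms are good, it makes a mistake with probability at most
\[
A_1\min\{m,N-m\}\,e^{-2(1-5\gamma)^2L},
\]
where $A_1$ depends only on $B$ and $\eta$.
\end{lemma}

\emph{Proof.} Since $N\ge2/\omega$, we have $k\ge\eta N/2\ge2$. Initially $|W|=\min\{m,3k\}+\min\{N-m,3k\}$ lies between $3k$ and $6k$. In particular, $k+u+v\le N$.

{\bf Step 1: cost.} The test succeeds when $\alpha=0$, because $|U|+|W|>m$. It fails when $\alpha=B$, because $|U|<m$. Hence both pointers stay in $\{0,\ldots,B\}$. The loop ends after $B+2$ audits, with $\alpha=\beta+1$ and $|W|\le6k+(B+2)k=Rk$. So step (5) is well defined.

The audit sample sizes never decrease during the loop. For the final pointers, \eqref{step} therefore bounds the number of audit pulls by
\[
F(q_{\beta+1})+\Sigma-F(q_\beta)\le(1+\gamma)\Sigma+n_k .
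\]
The pilot costs at most $\gamma tN^{1-p}$, and the reference samples cost at most $RB^2tk^{1-p}$. The total is at most $t\,c(N)$.

{\bf Step 2: three likely events.} We may assume $\omega L\ge\log60$, since otherwise the claim is trivial for $A_1\ge60^{2/\omega}$. As $N^p\le H$, all sample sizes are then positive. Draw in advance independent pilot, audit and reference sequences for every arm. Let $x_{i,n}$ be the average of the first $n$ audit rewards of arm $i$.

Put $\xi=\gamma d_k$. Call arm $i$ \emph{regular} if $|z_i-\mu_i|\le\xi$ and $|x_{i,n}-\mu_i|\le\xi$ for all $n\ge n_N$. Let $\cE_1$ be the event that fewer than $k$ arms are irregular. We have
\[
\fl{\gamma tN^{-p}}\,\xi^2\ge\gamma^3(\eta/2)^2L-1 .
\]
By Fact \ref{hoef}, each arm is irregular with probability at most $30\exp(-2\gamma^3(\eta/2)^2L)$, independently of the others. A union bound over sets of $k$ arms gives
\[
\PP(\cE_1^c)\le60^Ne^{-2\omega NL}\le e^{-\omega NL}\le e^{-2L}.
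\]

Let $\cE_2$ be the event that, for all $0\le s\le B$ and with $j=k+\rho_s(i)$,
\begin{align*}
x_{i,n_j}&<\mu_i+(1-5\gamma)d_j&&\text{for all bad }i\in U_0,\\
x_{i,n_j}&>\mu_i-(1-5\gamma)d_j&&\text{for all good }i\in V_0.
\end{align*}
Each line concerns at most $\min\{m,N-m\}$ arms, because $|U_0|\le m$ and $|V_0|\le N-m$. The sets and the rankings are determined by the pilot, and $n_jd_j^2\ge L-1$. Conditioning on the pilot gives
\[
\PP(\cE_2^c)\le2e^2(B+1)\min\{m,N-m\}e^{-2(1-5\gamma)^2L}.
\]

If $U_0$ or $V_0$ is empty, let $\cE_3$ be the sure event. Otherwise, let $\cE_3$ be the event that $|y_i-\mu_i|\le\xi$ for all $N$ arms. In that case $\min\{m,N-m\}>3k\ge\eta N$, so
\[
\PP(\cE_3^c)\le2Ne^{2-2L}\le2e^2\eta^{-1}\min\{m,N-m\}e^{-2L}.
\]
It remains to show that no mistake occurs on $\cE_1\cap\cE_2\cap\cE_3$.

{\bf Step 3: the effect of one audit.} Call $U$ \emph{clean} if it contains only good arms, and call $V$ clean if it contains only bad arms. Both sets only shrink, so a clean set stays clean. Let $\theta=(\mu_M+\mu_{M+1})/2$. We claim the following.
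\begin{itemize}
\item[(a)] If $\theta_\alpha\ge\theta-\xi$ or $V_0=\emptyset$, the audit leaves $U$ clean.
\item[(b)] If $\theta_\beta\le\theta+\xi$ or $U_0=\emptyset$, the audit leaves $V$ clean.
\end{itemize}

Suppose that $U_0\ne\emptyset$. Then $|U_0|=m-3k$, so there is a set $X$ of $3k$ good active arms outside $U_0$. At least $2k$ of them are regular. By \eqref{key}, some regular $e\in X$ has $\Delta_e\ge d_k$. Every regular $a\in U_0$ has $z_a\ge z_e$, and hence
\[
\mu_a\ge\mu_e-2\xi\ge\mu_{M+1}+(1-2\gamma)d_k>\mu_{M+1}.
\]
So the regular arms of $U_0$ are good. Symmetrically, the regular arms of $V_0$ are bad.

To prove (a), take a bad arm $a=a_i\in U$, and put $\rho=\rho_\alpha(a)$. Let $Y$ be the first $\rho$ arms of the ranking $\rho_\alpha$. It consists of $a_1,\ldots,a_i$ and those $b_j$ with $(i,j)\notin P_{q_\alpha}$. An arm of $X\cap Y$ is a good arm of $V_0$, so it is irregular. Therefore $X\cup Y$ contains at least $2k+(\rho-k)=k+\rho$ regular arms. By \eqref{key}, one of them, say $e$, has $\Delta_e\ge d_{k+\rho}$.

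If $e\in X$ or $e\in U_0$, then $e$ is good and $z_e\le z_a$. Thus
\[
\Delta_e=\mu_e-\mu_{M+1}\le z_a-\mu_{M+1}+\xi .
\]
Otherwise $e\in Y\cap V_0$. Then $e$ is bad, and $z_e+z_a\ge2\theta_\alpha\ge\mu_M+\mu_{M+1}-2\xi$. Thus
\[
\Delta_e\le\mu_M-z_e+\xi\le z_a-\mu_{M+1}+3\xi .
\]
In both cases $z_a\ge\mu_{M+1}+d_{k+\rho}-3\xi$. Since $\mu_a\le\mu_{M+1}$, the event $\cE_2$ yields
\[
z_a-x_a>5\gamma d_{k+\rho}-3\xi\ge2\xi .
\]
Only irregular arms can have $|x_i-z_i|>2\xi$, and there are fewer than $k$ of them. So the audit moves $a$ to $W$, which proves (a).

Claim (b) is the mirror image. For a good arm $b\in V$ of rank $\rho=\rho_\beta(b)$, the arms $e\in U_0$ that precede it satisfy $z_e+z_b\le2\theta_\beta\le2\theta+2\xi$. The same count gives $z_b\le\mu_M-d_{k+\rho}+3\xi$, and hence $x_b-z_b>2\xi$.

{\bf Step 4: the crossing point.} If $U_0$ or $V_0$ is empty, both sets are clean after the first audit. Otherwise, let the final pointers be $\beta=s$ and $\alpha=s+1$.

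Suppose first that $\theta_s>\theta+\xi$. Consider the test at which $\alpha$ moved from $s$ to $s+1$. At that time $U$ was clean by (a). By $\cE_3$, each $i\in W$ with $y_i\ge\theta_s$ had $\mu_i>\theta$ and so was good. The test succeeded, so all $m$ good arms were in $U\cup W$. Thus $V$ was clean as well.

Suppose next that $\theta_s\le\theta+\xi$. By (b), the last audit leaves $V$ clean. By (a), it also leaves $U$ clean provided that $\theta_{s+1}\ge\theta-\xi$. Assume instead that $\theta_{s+1}<\theta-\xi$, and consider the test at which $\beta$ moved from $s+1$ to $s$. At that time $V$ was clean by (b), so all good arms were in $U\cup W$. Each good $i\in W$ had $y_i>\theta-\xi>\theta_{s+1}\ge\theta_\alpha$. The test would then have succeeded, which is a contradiction. \hfill$\square$

\begin{lemma}\label{final}
The final round on $N$ arms makes at most $4tC_p(N)$ pulls. If exactly $m$ of these arms are good, it makes a mistake with probability at most $4N^5e^{-2L}$.
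\end{lemma}

\emph{Proof.} List the arms in reverse order of removal. The $j$th arm receives at most $4t\max\{j,2\}^{-p}$ pulls, which gives the cost.

Draw the rewards in advance. For $2\le j\le N$, let $x_i$ denote the average of the first $n=\fl{4tj^{-p}}$ rewards of arm $i$. A \emph{reversal at $j$} is a pair of disjoint sets $I,I'$ of arms, both of size one or both of size two, such that
\[
\sum_{I}\mu_i-\sum_{I'}\mu_i\ge d_j\quad\text{and}\quad\sum_Ix_i\le\sum_{I'}x_i .
\]
By Fact \ref{hoef}, a given triple $(j,I,I')$ is a reversal with probability at most $e^{-nd_j^2/2}\le2e^{-2L}$. There are at most $2N^5$ triples. It therefore suffices to show that the first mistake produces a reversal.

The first mistake occurs with $j$ active arms, of which exactly $m$ are good, where $0<m<j$. By symmetry, suppose that it is the acceptance of a bad arm $b$, so that $x_b=x_{(1)}$. By \eqref{key}, some active arm $e$ has $\Delta_e\ge d_j$. Let $g$ be the active good arm with the smallest average.

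If $e$ is good, $(\{e\},\{b\})$ is a reversal. If $e=b$, then $(\{g\},\{b\})$ is one. Now let $e\ne b$ be bad. If $m=1$, the acceptance rule gives $x_e\ge x_{(j)}\ge x_{(2)}\ge x_g$, so $(\{g\},\{e\})$ is a reversal. If $m\ge2$, let $g'$ be the active good arm with the second smallest average. Counting $b$ together with the good arms shows that $x_{(m+1)}\ge x_g$ and $x_{(m)}\ge x_{g'}$. Hence
\[
x_b+x_e\ge x_{(1)}+x_{(j)}\ge x_g+x_{g'},
\]
and $(\{g,g'\},\{b,e\})$ is a reversal. \hfill$\square$

\medskip
By the two lemmas and \eqref{levels}, \naar\ makes at most $T$ pulls for any positive weights. Put
\[
\Lambda=\frac{2(1-5\gamma)^2T}{GH}.
\]
Summing over the round of the first mistake gives
\begin{equation}\label{master}
\perr\le A_2\sum_{r=1}^{J+1}\min\{N_r,M_*\}\,e^{-g_r\Lambda},
\end{equation}
where $A_2=\max\{A_1,4N_0^5\}$. Choose $B$ so that $(1-5\gamma)^2\ge(1-\varepsilon)(1+6\gamma)$. For the default weights, we show that the sum in \eqref{master} is $\oo(\Phi_pe^{-\Lambda})$ and that $G\le2(1+6\gamma)\Gamma_p$. These two facts prove the theorem.

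{\bf The prefactor.} We may assume $\Lambda\ge4$, since otherwise $\perr\le e^4e^{-\Lambda}$. For $p<1$ the sum is at most $3M_*e^{-\Lambda}$. For $p=1$, the inequality $N_{r+1}\le N_r/2$ gives
\[
\sum_r\min\{N_r,M_*\}\le M_*\left(3+\log_2\tfrac K{M_*}\right)\le4\Phi_1 .
\]
For $p>1$ and $r\le J$ we have $\log N_r\ge2$, so $N_r^{1-\Lambda}\le e^{-\Lambda}/N_r$. The sum is then at most $(1+N_0)e^{-\Lambda}$.

{\bf The exponent for $p\le1$.} For $r\le J$, write $N=N_r$, $k=\fl{\eta N}$ and $S_r=\sum_{Rk<j\le N}j^{-p}$. Since $Rk\le N/2$, we have $N^{1-p}\le2S_r$. Also $\sum_{k<j\le Rk}j^{-p}\le Rk^{1-p}$. Therefore
\[
c(N_r)\le(1+3\gamma)S_r+(1+2R+RB^2)k^{1-p}.
\]
Because $p\le1$,
\[
S_r\ge k^{1-p}\sum_{Rk<j\le N}\frac1j\ge k^{1-p}\log\frac1{2R\eta}.
\]
Thus, for $\eta$ small enough,
\begin{equation}\label{cost}
c(N_r)\le(1+4\gamma)S_r .
\end{equation}
If $p<1$, then $K^{1-p}\le C_p$ gives
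\[
S_r\le\frac{N_r^{1-p}}{1-p}\le\frac{(R\eta)^{(r-1)(1-p)}}{1-p}\,C_p .
\]
After decreasing $\eta$ further, we have $\sum_{r\le J}(g_r-1)S_r\le\gamma C_p$. For $p=1$ this inequality is trivial. Take $N_0=\lceil2/\omega\rceil$. Since $\sum_{r\le J}S_r=C_p-C_p(N_{J+1})$, we obtain
\[
G\le(1+6\gamma)C_p+3C_p(N_{J+1}).
\]
Finally, $C_p(N_{J+1})\le\min\{C_p,N_0\}$. So $G\le2(1+6\gamma)\Gamma_p$ whenever $A\ge3N_0/2$.

{\bf The exponent for $p>1$.} Take $\eta=1/(2R)$. Then $c(N)=\oo(N^{1-p})$, with a constant that does not depend on $N_0$. The numbers $N_1,\ldots,N_J$ decrease geometrically and are at least $N_0$. For $N_0$ large enough, it follows that $\sum_{r\le J}c(N_r)\log N_r\le\gamma/2\le\gamma C_p$. Hence $G\le(4+\gamma)C_p$. Since $C_p$ is bounded in $K$, we have $\Gamma_p=2C_p$ for $A$ large enough, and the required bound on $G$ follows. \hfill$\square$

\section*{Proof of Theorem \ref{opt}: Upper Bounds}
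For $p\ne1$, solve the bound of Theorem \ref{main} for $T$. When $p>1$, use that $C_p$ is bounded. When $p<1$, use that $C_p\to\infty$ and $M_*/\delta\to\infty$, and then let $\varepsilon\to0$.

For $p=1$, define
\begin{equation}\label{lambda}
\lambda_j=\log\frac{\min\{j,M_*\}\log K}{\delta}.
\end{equation}
Then $\Psi=\lambda_K\log K-\frac12\log^2M_*\ge\frac12\lambda_K\log K$, and $\lambda_K\to\infty$. We also have $\lambda_j=\lambda_K-(\log(M_*/j))_+$ and
\[
\sum_{j\le M_*}\frac{\log(M_*/j)}j=\frac12\log^2M_*+\oo(\lambda_K).
\]
It follows that
\begin{equation}\label{sum}
\sum_{j=1}^K\frac{\lambda_j}j\sim\Psi\quad\text{and}\quad\sum_{\log K\le j\le K/2}\frac{\lambda_j}j\sim\Psi,
\end{equation}
since the terms omitted from the second sum total $\oo(\lambda_K\log\log K)$.

Run \naar\ with the weights $g_r=\lambda_{N_r}$. For $N_{r+1}<j\le N_r$, we have $\lambda_{N_r}\le\lambda_j+\log(2/(R\eta))$. By \eqref{cost} and \eqref{sum},
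\begin{align*}
G&\le(1+4\gamma)\sum_{j\le K}\lambda_j/j+\oo(\log K+\lambda_K)\\
&=(1+4\gamma+o(1))\Psi .
\end{align*}
If $T\ge(1+\gamma)Gh/(2(1-5\gamma)^2)$ and $H\le h$, then $\Lambda\ge1+\gamma$. Since $J\le\log_2K$, \eqref{master} gives
\[
\perr\le A_2(J+1)\,\delta\,(\log K)^{-1-\gamma}\le\delta
\]
for large $K$. Letting $B\to\infty$ completes the proof. \hfill$\square$

\section*{Proof of Theorem \ref{opt}: Lower Bounds}
From now on all arms are Bernoulli, and $d_j=(j^p/h)^{1/2}$ for all $j$. Fix an algorithm with budget $T$ that has $\perr\le\delta$ whenever $\hp\le h$.

Our instances contain two \emph{pivots} $f^+$ and $f^-$, with means $\frac12\pm\frac12d_2$, and $K-2$ \emph{ordinary} arms. An ordinary arm of \emph{type} $j$ is either \emph{high}, with mean $\frac12+\frac12d_2+d_j$, or \emph{low}, with mean $\frac12-\frac12d_2-d_j$.

{\bf Part (ii).} Take $M-1$ high arms and $K-M-1$ low arms, all of type $K$. Since $d_K\le1/4$, this is a valid instance, and it has $\hp\le h$. Exchanging the means of the pivots changes the correct answer. Each pull contributes at most $5d_2^2$ to the divergence between the two experiments. Fact \ref{bh} gives $4\delta\ge e^{-5Td_2^2}$. Hence $T\ge\frac h{20}\log\frac1{4\delta}\ge\frac h{60}\log\frac1\delta$.

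{\bf Part (i).} Replacing each reward $x$ by $1-x$ and the output by its complement, we may assume that $M=M_*\le K/2$. Fix $\varepsilon\in(0,1/10)$. Constants below may depend on $p$ and $\varepsilon$, and $K$ is large.

{\bf Step 1: a prior.} For $p<1$, let $K_+=K_-=\lceil K/(1-\varepsilon)\rceil$. For $p=1$, let $K_+=\lceil M/\varepsilon\rceil$ and $K_-=\lceil(K-M)/(1-2\varepsilon)\rceil$. The densities
\[
\varrho_+=\frac{M-1}{K_+},\qquad\varrho_-=\frac{K-M-1}{K_-}
\]
satisfy $\varrho_++\varrho_-\le1-\varepsilon$.

Let $j_0\ge6/\varepsilon$ be a constant integer. Under the prior $\QQ$, a uniformly random set of $M-1$ ordinary arms is high and the rest are low. Given this set, the types are independent. They are uniform on $j_0+[K_+]$ for high arms and on $j_0+[K_-]$ for low arms. All types are $\oo(K)$ and $h/K^p\to\infty$, so all means are $\frac12+o(1)$.

Call a list of types \emph{sparse} if, for each integer $x>j_0$, at most $x-3$ of its entries are at most $x$. Given the set of high arms, this count is a sum of independent indicators with mean at most $(1-\varepsilon)x$. By Bernstein's inequality, it exceeds $x-3$ with probability at most $e^{-\varepsilon^2x/12}$. We choose $j_0$ so large that the list is sparse with probability at least $1/2$.

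Consider any instance with $M-2$, $M-1$ or $M$ high arms, whose types exceed $j_0$ and form a sparse list after at most one is deleted. We claim that it has $\hp\le h$. In each of the three cases, an ordinary arm of type $j$ has gap at least $d_j$, and the pivots have gaps at least $d_2$. So no gap is below $d_2$. For $j\ge3$, at most $2+(j-3)$ gaps are below $d_j$. Hence $\Delta_{(j)}\ge d_j$ for all $j\ge2$, as claimed.

Let $\cE$ be the event that the types are sparse and the output is correct. Since $\delta\le1/2$, we have $\QQ(\cE)\ge1/4$.

{\bf Step 2: a tagged arm.} Tag one ordinary arm uniformly at random. Make a uniformly random set $S$ of $M-1$ other ordinary arms high, make the remaining untagged ones low, and draw their types as above. Let $\PP_j^-$ and $\PP_j^+$ be the laws of the experiment when the tagged arm has type $j$ and is low or high, respectively. Let $\PP^+$ be the average of $\PP_j^+$ over $j\in j_0+[K_+]$. The algorithm is not told which arm is tagged.

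Let $\tau$ be the number of pulls of the tagged arm. Let $\cD$ be the event that the untagged types are sparse and the output is $S\cup\{f^+\}$. We claim that
\begin{equation}\label{tag}
\PP^+(\cD)\le\delta/M .
\end{equation}
Under $\PP^+$, given the instance and the output, the tag is uniform over the $M$ high arms. The event $\cD$ requires the tagged arm to be the only high arm missing from the output, so it holds for at most one choice of the tag. It also implies that $\hp\le h$ and that the output is wrong, which has probability at most $\delta$. This proves \eqref{tag}.

{\bf Step 3: change of measure.} Put $\kappa=\varepsilon^{2/p}$ and
\[
b=\frac{(1-2\varepsilon)h}{2(1+3\varepsilon)^2},\qquad\ell_j(\lambda)=b\lambda j^{-p}.
\]
Consider a low type $j$ and a high type $g\le\kappa j$. Their means differ by $d_j+d_g+d_2\le(1+2\varepsilon)d_j$. All means tend to $1/2$. So under the low distribution, the log-likelihood ratio of one reward has mean at most $2(1+3\varepsilon)^2d_j^2$ and variance $\oo(d_j^2)$.

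For $\fl{\ell_j(\lambda)}$ rewards, the log-likelihood ratio has mean at most $(1-2\varepsilon)\lambda$ and variance $\oo(\lambda)$. By Chebyshev's inequality, it exceeds $(1-\varepsilon)\lambda$ with probability $\oo(1/\lambda)$.

Let $\cF=\cD\cap\{\tau\in I\}$ for an interval $I\subseteq[0,\ell_j(\lambda)]$. With all rewards drawn in advance, $\cF$ depends on the rewards of the tagged arm only through the first $\fl{\ell_j(\lambda)}$ of them. Everything else that determines $\cF$ has the same law under $\PP_j^-$ and $\PP_g^+$, and is independent of those rewards. Hence $\PP_j^-(\cF)\le e^{(1-\varepsilon)\lambda}\PP_g^+(\cF)+\oo(1/\lambda)$. Averaging over $g\le\kappa j$ gives
\begin{equation}\label{com}
\PP_j^-(\cF)\le\frac{e^{(1-\varepsilon)\lambda}}{\pi_j}\,\PP^+(\cF)+\oo(1/\lambda),
\end{equation}
where $\pi_j$ is the fraction of $j_0+[K_+]$ that is at most $\kappa j$, provided that $\pi_j>0$.

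{\bf Step 4: early rejections are rare.} We define a set $\cJ$ of types and numbers $\lambda_j$ as follows. In both cases $c_0>0$ is a constant and $j\in\cJ$.
\begin{itemize}
\item For $p<1$, let $\cJ=\{j:\varepsilon K\le j\le K\}$ and $\lambda_j=\log(M/\delta)$. Then $\pi_j\ge c_0$.
\item For $p=1$, let $\cJ=\{j:\log K\le j\le K/2\}$, with $\lambda_j$ as in \eqref{lambda}. Then $\pi_j\ge c_0\min\{j,M\}/M$.
\end{itemize}
Note that $\cJ\subseteq j_0+[K_-]$. Write $\ell_j=\ell_j(\lambda_j)$ and $\ell=\sum_{j\in\cJ}\ell_j$. For $p<1$ we have $\ell\sim(1-\varepsilon^{1-p})b\Psi$. For $p=1$, \eqref{sum} gives $\ell\sim b\Psi$. In both cases $\max_{j\in\cJ}\ell_j=o(\ell)$. We claim that
\begin{equation}\label{rare}
\sum_{j\in\cJ}\ell_j\,\PP_j^-(\cD,\ \tau\le\ell_j)=o(\ell).
\end{equation}

For $p<1$, \eqref{tag} and \eqref{com} bound each probability by $e^{-\varepsilon\lambda_j}/c_0+\oo(1/\lambda_j)$. This is $o(1)$ because $M/\delta\to\infty$.

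For $p=1$, put $\lambda_j'=\log(\min\{j,M\}/\delta)$, which tends to infinity uniformly on $\cJ$. The same argument with $\lambda=\lambda_j'$ gives $\PP_j^-(\cD,\ \tau\le\ell_j(\lambda_j'))=o(1)$, uniformly on $\cJ$. It remains to treat the events
\[
\cF_j=\cD\cap\{b\lambda_j'/j<\tau\le b\lambda_j/j\}.
\]
By \eqref{com},
\[
\PP_j^-(\cF_j)\le\frac{M\log K}{c_0\delta}\,e^{-\varepsilon\lambda_j}\,\PP^+(\cF_j)+o(1).
\]
On $\cF_j$, the number $x=b/\tau$ satisfies $x<j\le x\lambda_j$, so $1/j\le x\lambda_j/j^2$. For every $x>0$ we have $\sum_{j>x}x/j^2\le2$. Therefore, pointwise,
\[
\sum_{j\in\cJ}\frac{\lambda_j}je^{-\varepsilon\lambda_j}\mathbf 1_{\cF_j}\le2\max_{j\in\cJ}\left(\lambda_j^2e^{-\varepsilon\lambda_j}\right)\mathbf 1_{\cD}.
\]
The maximum is $o(1)$. Taking expectations under $\PP^+$ and using \eqref{tag}, we get
\[
\sum_{j\in\cJ}\ell_j\PP_j^-(\cF_j)\le o(b\log K)+o(\ell)=o(\ell).
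\]
This proves \eqref{rare}.

For $p<1$ we also need the mirror image of \eqref{rare}. Now let the untagged ordinary arms consist of $M-2$ high arms and $K-M-1$ low arms. (If $M=1$, there are no high arms under $\QQ$ and nothing is needed.) Let $\cD'$ be the event that their types are sparse and that the output consists of these high arms, $f^+$ and the tagged arm.

Suppose that the tagged arm is low, with a random type. Then $\cD'$ implies an error in which the tagged arm is the only one of the $K-M$ low arms to be output. As in \eqref{tag}, this has probability at most $\delta/(K-M)\le\delta/M$. Since $K_+=K_-$, Step 3 applies with high and low exchanged. So \eqref{rare} also holds for $\cD'$ and a high tagged arm.

{\bf Step 5: the budget.} Return to the prior $\QQ$, and let $\sigma_i$ and $\tau_i$ be the type and the number of pulls of arm $i$. For $p<1$, call an ordinary arm \emph{counted} if its type is in $\cJ$, and put $\varrho=\varrho_++\varrho_-$. For $p=1$, count only the low arms with type in $\cJ$, and put $\varrho=\varrho_-$. In both cases $1-2\varepsilon-o(1)\le\varrho\le1$. Define
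\[
Z=\sum_{i\text{ counted}}\ell_{\sigma_i},\qquad Z'=\sum_{i\text{ counted}}\ell_{\sigma_i}\mathbf 1\{\tau_i\le\ell_{\sigma_i}\}.
\]
Every run satisfies $T\ge\sum_i\tau_i\ge Z-Z'$.

Given the set of high arms, $Z$ is a sum of independent terms. Its mean is $\varrho\ell$, and its variance is at most $\varrho\ell\max_{j\in\cJ}\ell_j=o(\ell^2)$. So $Z\ge(1-\varepsilon)\varrho\ell$ with probability $1-o(1)$.

Tagging a uniformly random low arm under $\QQ$ produces the average of $\PP_j^-$ over $j\in j_0+[K_-]$, and then $\cE$ implies $\cD$. Thus the low arms contribute at most $\varrho_-$ times the left side of \eqref{rare} to $\E_\QQ[Z'\mathbf 1_\cE]$. For $p<1$, the high arms are handled in the same way with $\cD'$. Hence $\E_\QQ[Z'\mathbf 1_\cE]=o(\ell)$, and Markov's inequality gives $\QQ(\cE,\ Z'>\varepsilon\varrho\ell)=o(1)$.

Since $\QQ(\cE)\ge1/4$, some run has both $Z\ge(1-\varepsilon)\varrho\ell$ and $Z'\le\varepsilon\varrho\ell$. Therefore $T\ge(1-2\varepsilon)\varrho\ell$. Inserting the values of $\varrho$, $\ell$ and $b$, and letting $\varepsilon\to0$, we conclude that $\liminf T^*/(h\Psi)\ge1/2$. \hfill$\square$

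\end{document}
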